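\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Conditioning Bounds for\\ Hybrid Variational Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hybrid variational data assimilation, the background error covariance matrix is a weighted sum of a positive definite climatological part and a rank deficient ensemble part. Shataer, Lawless and Nichols bounded the condition number of the resulting Hessian, with and without preconditioning, by the extreme eigenvalues of its components. We give a short, self-contained proof based on one rule: keep one of the three matrices in the Hessian and replace the other two by multiples of the identity. When the ensemble weight is less than one and the observation term is rank deficient, as in their setting, this rule gives their unpreconditioned theorem in full. For the preconditioned Hessian it gives their upper bound and the first of their two lower bounds. The second lower bound is false as stated, and we give a counterexample and a corrected form. Examples in dimension two show that our two theorems cannot be improved using only the same eigenvalues.
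\end{abstract}

\section{Introduction}

A weather forecast starts from an estimate of the current state of the atmosphere. Four-dimensional variational assimilation (4D-Var) obtains this estimate by a least-squares fit to a prior state, called the background, and to observations spread over a time window. In Hybrid 4D-Var the background error covariance matrix is $B=(1-\beta)B_0+\beta P_f$, where $B_0$ is climatological and $P_f$ is estimated from a small ensemble \cite{bannister,buehner}. The problem is solved iteratively, often after preconditioning by a Control Variable Transformation (CVT). The condition number of the Hessian is the usual guide to the cost of the iteration.

For conventional variational assimilation, this condition number was studied by Haben et al.\ \cite{haben} and Tabeart et al.\ \cite{tabeart18,tabeart22}. Shataer, Lawless and Nichols \cite{sln} extended the theory to the hybrid case. They give two main results, one without preconditioning (their Theorem~4) and one with CVT (their Theorem~5).\footnote{Statements and numbering refer to the arXiv version of June 2023. We have not compared any later version.} For the first, they bound the extreme eigenvalues of $B$ by Weyl's inequalities \cite{weyl}, deduce bounds on the condition number of $B$, and insert these into a theorem of \cite{tabeart18}. They also remark, without details, that eigenvalue inequalities lead to the same bound. For the second, they split the Hessian into diagonal and off-diagonal blocks, and apply Weyl's inequalities and the product inequalities of Wang and Zhang \cite{wang}. We know of no other proofs.

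In this paper we replace both arguments by a direct comparison. The Hessian is monotone in each of its three component matrices. If two of them are replaced by scalar bounds, the result is a function of a single matrix, and its eigenvalues can be read off. Three such comparisons prove all of \cite[Theorem~4]{sln}, in its setting of $\beta<1$ and rank deficient ensemble and observation terms. They require no eigenvalue estimate for $B$ and no earlier conditioning theorem. One more comparison treats the preconditioned case, with no block splitting or product inequality.

One part of \cite[Theorem~5]{sln} cannot be proved: the square-root term in its lower bound is false in general. We prove the rest of that theorem, correct this term, and identify the best lower bound that uses only the same eigenvalues.

The tools are classical. Comparison with a multiple of the identity is a textbook route to Weyl's inequalities, and here we carry it through the matrix inverse. The reduction of the preconditioned condition number to one eigenvalue goes back to Haben; see \cite[Lemma~1]{tabeart22}. The upper bound in our Theorem~\ref{thm:cvt} is \cite[Theorem~6]{sln}, and its lower bound is the hybrid form of a bound in \cite[Theorem~4]{tabeart22}. We reprove both, and observe that the former already implies the upper bound of \cite[Theorem~5]{sln}.

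Section~2 fixes the notation and Section~3 contains the proofs. Section~4 gives the counterexample and shows that the bounds are attained. Section~5 summarizes the results.

\section{Problem Formulation}

Each step of incremental Hybrid 4D-Var minimizes
\[
\mathcal J(\delta x)=\tfrac12\|\delta x-\delta x_b\|^2_{B^{-1}}+\tfrac12\|d-\hat H\delta x\|^2_{\hat R^{-1}},\qquad \delta x\in\mathbb R^n .
\]
Here $\hat H$ stacks the linearized model and observation operators over the window, and $\hat R$ is the observation error covariance matrix. The case of one observation time is 3D-Var. Throughout, $B_0$ and $\hat R$ are symmetric positive definite, $0\le\beta\le1$, and
\[
B=(1-\beta)B_0+\beta P_f,\qquad P_f=X_fX_f^T,\qquad K=\hat H^T\hat R^{-1}\hat H .
\]
The columns of $X_f\in\mathbb R^{n,m}$ are the deviations of $m\ge2$ ensemble members from their mean, divided by $\sqrt{m-1}$.\footnote{We read $P_f=X_f^TX_f$ in \cite[Section~2.2]{sln} and $K=\hat H^T\hat R\hat H$ in \cite[Section~3.3]{sln} as misprints for the formulas above, which are the ones used in the proofs there.} For $\beta<1$ the Hessian of $\mathcal J$ is
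\[
S_{4D}=B^{-1}+K .
\]
The CVT sets $\delta x=U_h\delta v$, where $U_h=\big[\sqrt{1-\beta}\,B_0^{1/2}\ \ \sqrt\beta\,X_f\big]$, and gives the background term the identity as its weight. Then $U_hU_h^T=B$, and the preconditioned Hessian is
\[
S_{P4D}=I_{n+m}+U_h^TKU_h .
\]

\begin{notation}
For a symmetric $n\times n$ matrix $A$, the largest and smallest eigenvalues are $\lambda_1(A)$ and $\lambda_n(A)$. The condition number $\kappa$ of a positive definite matrix is the ratio of its largest to its smallest eigenvalue. We write $A\preceq A'$ if $x^TAx\le x^TA'x$ for all $x$. We absorb the weights by setting
\begin{gather*}
C=(1-\beta)B_0,\qquad E=\beta P_f,\\
c_1=\lambda_1(C),\qquad c_n=\lambda_n(C),\qquad e=\lambda_1(E),\qquad k=\lambda_1(K).
\end{gather*}
\end{notation}

In this notation $B=C+E$, and
\begin{equation}\label{eq:box}
c_nI\preceq C\preceq c_1I,\qquad 0\preceq E\preceq eI,\qquad 0\preceq K\preceq kI .
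\end{equation}

\section{Theory of the Conditioning of Hybrid 4D-Var}

\subsection{Eigenvalues and Conditioning}

We use two standard facts about the order $\preceq$; see \cite[Section~7.7]{hj}. First, $\lambda_1$ and $\lambda_n$ preserve it, since they are the maximum and minimum of $x^TAx$ over unit vectors. Hence, for positive definite matrices,
\begin{equation}\label{eq:compare}
A_-\preceq S\preceq A_+\quad\Longrightarrow\quad
\frac{\lambda_1(A_-)}{\lambda_n(A_+)}\le\kappa(S)\le\frac{\lambda_1(A_+)}{\lambda_n(A_-)} .
\end{equation}
Second, inversion reverses the order on positive definite matrices. This is because completing the square gives $x^TA^{-1}x=\max_y\,(2x^Ty-y^TAy)$.

\subsection{Conditioning of Unpreconditioned Hybrid 4D-Var}

\begin{theorem}\label{thm:main}
Let $0\le\beta<1$, and let $P_f$ and $K$ be rank deficient. Then
\[
\max\{r_1,r_2,r_3,1\}\le\kappa(S_{4D})\le(c_1+e)\Big(k+\frac1{c_n}\Big),
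\]
where
\[
r_1=\frac{k+1/(c_1+e)}{1/c_n},\qquad
r_2=\frac{1/(c_n+e)}{k+1/c_1},\qquad
r_3=\frac{1/c_1}{k+1/(c_n+e)} .
\]
\end{theorem}

\begin{proof}
In $S_{4D}=(C+E)^{-1}+K$, keep one of $K$, $C$, $E$ and replace the other two by their bounds in \eqref{eq:box}. Since inversion reverses the order,
\begin{align*}
(c_1+e)^{-1}I+K\ &\preceq\ S_{4D}\ \preceq\ c_n^{-1}I+K,\\
(C+eI)^{-1}\ &\preceq\ S_{4D}\ \preceq\ C^{-1}+kI,\\
(c_1I+E)^{-1}\ &\preceq\ S_{4D}\ \preceq\ (c_nI+E)^{-1}+kI .
\end{align*}
The extreme eigenvalues of the matrix that is kept are $0$ and $k$ in the first line, $c_n$ and $c_1$ in the second, and $0$ and $e$ in the third. So in line $j$ the largest eigenvalue on the left is the numerator of $r_j$, and the smallest eigenvalue on the right is its denominator. By \eqref{eq:compare}, $\kappa(S_{4D})\ge r_j$. The other half of \eqref{eq:compare}, applied to the first line, is the upper bound. Finally, every condition number is at least $1$.
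\end{proof}

Theorem~\ref{thm:main} is exactly \cite[Theorem~4]{sln}. To see this, put $\mu=\min\{c_1,c_n+e\}$ and $\nu=\max\{c_1,c_n+e\}$. The constants defined there are $\Gamma_{\kappa(B)}=(c_1+e)/c_n$, $\gamma_{\kappa(B)}=\nu/\mu$ and $\Gamma_{\lambda_n(B)}=\mu$. Apart from the trivial bound $1$, the two lower bounds and the upper bound stated there are
\begin{align*}
\frac1{\Gamma_{\kappa(B)}}+c_nk&=r_1,\\
\Big(\frac1{\gamma_{\kappa(B)}}+\Gamma_{\lambda_n(B)}k\Big)^{-1}&=\frac{1/\mu}{k+1/\nu}=\max\{r_2,r_3\},\\
\Gamma_{\kappa(B)}+(c_1+e)k&=(c_1+e)\Big(k+\frac1{c_n}\Big).
\end{align*}

The two rank assumptions belong to the setting of \cite{sln}, where they appear in Lemmas~1 and~2 and in Section~3.3, although they are not repeated in the theorem. The proof needs rank deficiency of $K$ only for $r_1$, and that of $P_f$ only for $r_3$. Neither assumption can be dropped. If $\beta=0$ and $B_0=K=I$, then $\kappa(S_{4D})=1$ but $r_1=2$. If $\beta=\frac12$, $B_0=P_f=I$ and $K=0$, then $\kappa(S_{4D})=1$ but $r_3=2$.

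\subsection{Conditioning of Preconditioned Hybrid 4D-Var with CVT}

Here it is enough to keep $K$, and no rank assumption is needed.

\begin{theorem}\label{thm:cvt}
For $0\le\beta\le1$,
\[
1+c_nk\le\kappa(S_{P4D})\le1+(c_1+e)k .
\]
\end{theorem}

\begin{proof}
Let $W=K^{1/2}U_h$, so that $S_{P4D}=I+W^TW$. As $W$ has more columns than rows, the smallest eigenvalue of $S_{P4D}$ is $1$. The matrices $W^TW$ and $WW^T$ have the same largest eigenvalue, so
\begin{equation}\label{eq:t}
\kappa(S_{P4D})=1+\lambda_1(T),\qquad T=WW^T=K^{1/2}(C+E)K^{1/2}.
\end{equation}
By \eqref{eq:box}, $c_nK\preceq T\preceq(c_1+e)K$. Take largest eigenvalues.
\end{proof}

We now compare this with \cite[Theorem~5]{sln}. Since $\lambda_1(K^2)=k^2$, the two assertions of that theorem read
\begin{align}
\kappa(S_{P4D})&\le1+k\sqrt{c_1e}+k\max\{c_1,e\},\label{eq:upper}\\
\kappa(S_{P4D})&\ge1+\max\big\{c_nk,\ k\sqrt{c_ne}\big\}.\label{eq:printed}
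\end{align}
Inequality \eqref{eq:printed} is false in general (Section~\ref{sec:counter}). It becomes true when the product $\lambda_1(P_f)\lambda_1(K^2)$ under the square root is replaced by $\lambda_1(KP_fK)$.

\begin{corollary}\label{cor}
For $0\le\beta\le1$, the upper bound \eqref{eq:upper} holds, and
\begin{equation}\label{eq:corrected}
\kappa(S_{P4D})\ge1+\max\Big\{c_nk,\ \sqrt{c_n\lambda_1(KEK)}\Big\}.
\end{equation}
The original bound \eqref{eq:printed} holds if $e\le c_n$, or if $K$ and $P_f$ have a common eigenvector for their largest eigenvalues.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:cvt} gives \eqref{eq:upper}, because
\[
c_1+e=\min\{c_1,e\}+\max\{c_1,e\}\le\sqrt{c_1e}+\max\{c_1,e\}.
\]
Let $t=\lambda_1(T)=\kappa(S_{P4D})-1$. By Theorem~\ref{thm:cvt}, $c_nk\le t$. By \eqref{eq:t}, $KEK\preceq K^{1/2}TK^{1/2}\preceq tK$. Hence $c_n\lambda_1(KEK)\le c_nkt\le t^2$, which proves \eqref{eq:corrected}.

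If $e\le c_n$, the maximum in \eqref{eq:printed} is its first entry. A common leading eigenvector gives $\lambda_1(KEK)\ge k^2e$. In both cases \eqref{eq:printed} follows from \eqref{eq:corrected}.
\end{proof}

\section{Case Studies}

The examples in this section are not needed for the proofs above. They show that the correction is necessary and that the comparisons lose nothing.

\subsection{A Counterexample to the Square-Root Lower Bound}\label{sec:counter}

Take $n=3$, $\beta=\frac12$ and $B_0=I$, with two ensemble members $\pm(\sqrt2,0,0)^T$ and one observation, $\hat H=(0\ \ 0\ \ 1)$, $\hat R=1$. Then $P_f=\diag(4,0,0)$ and $K=\diag(0,0,1)$ are both rank deficient, and $KX_f=0$. Therefore
\[
S_{P4D}=\diag\big(1,1,\tfrac32,1,1\big),\qquad\kappa(S_{P4D})=\tfrac32 .
\]
But $c_n=\frac12$, $e=2$ and $k=1$, so \eqref{eq:printed} asserts that $\kappa(S_{P4D})\ge2$.

The argument in \cite{sln} fails at its inequality (31), which bounds $\lambda_1(B_0^{1/2}KP_fKB_0^{1/2})$ from below by $\lambda_n(B_0)\lambda_1(P_f)\lambda_1(K^2)$. In the example these two numbers are $0$ and $4$. Ensemble spread in an unobserved direction increases $\lambda_1(P_f)$ but leaves $S_{P4D}$ unchanged.

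\subsection{Sharpness of the Bounds}

\begin{proposition}\label{prop}
Let $n=2$ and $0<\beta<1$, and prescribe $c_1\ge c_n>0$, $e\ge0$ and $k\ge0$. Each of the four bounds in Theorems~\ref{thm:main} and~\ref{thm:cvt} is attained by a problem with these values and with rank deficient $P_f$ and $K$.
\end{proposition}

\begin{proof}
Any singular positive semidefinite $2\times2$ matrices $E$ and $K$ can be realized by two ensemble members and one observation. Fix $C=\diag(c_1,c_n)$ and consider the following choices.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ccc}
E&K&S_{4D}\\ \hline
\diag(e,0)&\diag(0,k)&\diag\big(1/(c_1+e),\ k+1/c_n\big)\\
\diag(e,0)&\diag(k,0)&\diag\big(k+1/(c_1+e),\ 1/c_n\big)\\
\diag(0,e)&\diag(k,0)&\diag\big(k+1/c_1,\ 1/(c_n+e)\big)\\
\diag(0,e)&\diag(0,k)&\diag\big(1/c_1,\ k+1/(c_n+e)\big)
\end{array}
\]
By \eqref{eq:t}, the first two rows attain the lower and upper bounds of Theorem~\ref{thm:cvt}, respectively. The first row also attains the upper bound of Theorem~\ref{thm:main}. The other three rows give $\kappa(S_{4D})=\max\{r_j,1/r_j\}$ for $j=1,2,3$. So the lower bound of Theorem~\ref{thm:main} is attained whenever some $r_j\ge1$.

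Suppose instead that every $r_j<1$. This means that
\[
\Big|\frac1{c_1}-\frac1{c_n+e}\Big|<k<\frac1{c_n}-\frac1{c_1+e}.
\]
Rotate $E$ continuously from $\diag(0,e)$ to $\diag(e,0)$. The gap between the two eigenvalues of $B^{-1}$ moves continuously from the left-hand side of this display to the right-hand side, so at some angle it equals $k$. At that angle take $K=\lambda_1(B^{-1})I-B^{-1}$, whose eigenvalues are $0$ and $k$. Then $S_{4D}$ is a multiple of the identity, and $\kappa(S_{4D})=1$.
\end{proof}

In particular, the first row violates \eqref{eq:printed} whenever $e>c_n>0$ and $k>0$. Thus, for $0<\beta<1$ and $k>0$, the condition $e\le c_n$ in Corollary~\ref{cor} is the weakest condition on $c_1,c_n,e,k$ that guarantees \eqref{eq:printed} in all dimensions.

\section{Summary}

The conditioning bounds for Hybrid 4D-Var follow from keeping one component of the Hessian and replacing the other two by scalars.
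\begin{itemize}
\item For $\beta<1$ and rank deficient $P_f$ and $K$, three such comparisons prove the unpreconditioned theorem of \cite{sln} in full.
\item For $0\le\beta\le1$, one comparison proves the upper bound and the first lower bound of the preconditioned theorem of \cite{sln}. Its second lower bound is false in general, and \eqref{eq:corrected} is a valid replacement.
\item Among bounds that hold in all dimensions and depend only on $c_1,c_n,e,k$, those of Theorems~\ref{thm:main} and~\ref{thm:cvt} are the best possible.
\end{itemize}

\end{document}
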